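# How Many Votes Does Approval Voting Waste?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approval voting aggregates $k$-approval votes by counting, and so ignores which alternatives were approved together. We measure the cost of doing so in votes, against the optimal rule that knows the noise model exactly. Under the Plackett–Luce model, the Thurstone model, and a wide class of other random utility models, we prove that approval voting needs only a constant factor more votes than this rule, on every instance. The constant does not depend on the number of alternatives, on $k$, on the utilities, or on the error probability. The result holds for finding the best alternative, the best committee of any size, or the entire ranking. Under arbitrary monotone noise, approval voting needs $O(N^2\log 2k)$ votes whenever the optimal rule needs $N$, and every rule that is not told the noise model needs $\Omega(N^2)$ in the worst case.

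## 1 Introduction

A crowdsourcing platform that wants the best of $m$ labels or designs often asks each worker to mark $k$ of them. These *$k$-approval votes* are usually aggregated by *approval voting*, which sorts the alternatives by their numbers of marks. The count throws away the record of which alternatives were marked together. Since every vote is paid for, it matters how much that record is worth.

Procaccia and Shah [13] asked whether approval voting selects the alternative that is most likely to be the best. They showed that it does under the Mallows model with the Kendall tau distance, and under mild conditions when $k\in\{1,m-1\}$, but not under four other Mallows models. They closed with two challenges. The first is to justify approval voting under a wide family of realistic noise models. The second is to design more efficient estimators that do not have to learn the probabilities of all $\binom mk$ possible votes.

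Later work studied the number of votes approval voting needs under the Mallows model [6], its asymptotic learning rate [10], the accuracy of approval-based rules in the limit [5], and maximum likelihood rules for ballots of varying size [1]. To our knowledge, no bound was known on how far approval voting can fall behind the optimal rule under the standard random utility models [2].

**Our Approach.** Exact optimality is fragile, as it can fail on account of a single tie. Following Caragiannis et al. [7], we count votes instead. Our benchmark is the maximum likelihood (MLE) rule that knows all $\binom mk$ probabilities. In a random utility model, this rule knows the noise distribution and the list of true utilities, and lacks only their assignment to the alternatives. Our question is the following.

> *If the MLE rule reaches a given accuracy with $N$ votes, how many votes does approval voting need to reach the same accuracy on the same instance?*

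This is more demanding than minimax optimality, which concerns only the hardest instances in a class. Counting is minimax optimal for pairwise comparisons [14] and for single choices [12]. But instance by instance, for pairwise comparisons under strong stochastic transitivity, counting can lose a factor of $\tilde\Omega(m)$, and every algorithm can lose $\tilde\Omega(\sqrt m)$ [8]. Under the multinomial logit model, instance optimality up to polylogarithmic factors is known for an algorithm that chooses its queries adaptively [9].

**Our results.** Our main result (Theorem 2) is that the answer is $O(N)$ under the Plackett–Luce model, and under every random utility model whose noise is symmetric, log-concave, and satisfies a doubling condition. This includes Gaussian (Thurstone), logistic and Laplace noise. The constant depends only on the shape of the noise distribution. There are no logarithmic factors, and no assumptions on the range or spacing of the utilities.

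The proof never computes either sample complexity. It rests on a comparison theorem (Theorem 1), which turns the success of any rule into the success of approval voting, provided that votes are unlikely to carry much more evidence than the count credits them with.

We then consider all noise models in which better alternatives are more readily approved (Theorem 3). Here the answer is $O(N^2\log 2k)$ for constant accuracy. The square is needed already for a random utility model with uniform noise, so the doubling condition cannot be dropped. Moreover, no rule that has to learn the noise model can avoid the square, even with $N^{100}$ training votes. Thus, in the worst case, the estimators sought in the second challenge can improve on the guarantee of approval voting by a factor of at most $O(\log 2k)$.

## 2 Model

Let $[t]=\{1,\dots,t\}$. There is a set $A$ of $m$ *alternatives*, and a *true ranking* $\sigma^*:[m]\to A$ chosen uniformly at random. Fix $k\in[m-1]$. A (neutral) *noise model* is a distribution $\mu$ over the $k$-subsets of the positions $[m]$. Each voter independently draws $S\sim\mu$ and approves $\sigma^*(S)$. The *score* of an alternative is its number of approvals.

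For a pair of positions $e=(i,j)$ with $i<j$, let $S_e$ be the set obtained from $S$ by exchanging $i$ and $j$. Define
$$s_e(S)=\mathbb I[i\in S]-\mathbb I[j\in S],\qquad a_e=\Pr[s_e=1],\qquad b_e=\Pr[s_e=-1].$$
We call $\mu$ *monotone* if $\mu(S)\ge\mu(S_e)$ whenever $s_e(S)=1$. That is, replacing an approved alternative by a better one never makes a vote less likely.

A *goal* is a nonempty set $G\subseteq[m-1]$, and the correct *answer* is $(\sigma^*([t]))_{t\in G}$. The goals $\{1\}$, $\{t\}$ and $[m-1]$ ask for the best alternative, the best $t$ alternatives, and the entire ranking. A pair $(i,j)$ is *critical* if $i\le t<j$ for some $t\in G$.

Let $\mathrm{err}^{\mathrm{APP}}(n)$ be the probability that, with $n$ votes, the score of $\sigma^*(i)$ is at most that of $\sigma^*(j)$ for some critical pair $(i,j)$. Ties thus count against approval voting. Let $\mathrm{err}^*(n)$ be the smallest error probability of any randomized rule on $n$ votes, where the rule may depend on $\mu$. It is attained by the *MLE rule*, which returns a most likely answer. Define
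$$N^*(\delta)=\min\{n:\mathrm{err}^*(n)\le\delta\},\qquad N^{\mathrm{APP}}(\delta)=\min\{n:\mathrm{err}^{\mathrm{APP}}(n')\le\delta\text{ for all }n'\ge n\}.$$
By renaming the alternatives at random, we may take the optimal rule to be neutral. Its error is then the same for every true ranking, so in the proofs we take $A=[m]$ and let $\sigma^*$ be the identity unless stated otherwise.

A *random utility model* is given by utilities $\theta_1\ge\dots\ge\theta_m$ and a density $f$. A voter draws $Z_1,\dots,Z_m$ independently from $f$ and approves the $k$ positions with the largest values $X_l=\theta_l+Z_l$. We consider two kinds of noise.

- *Gumbel noise* gives the Plackett–Luce model. Equivalently, each $l$ arrives at an independent exponential time with rate $w_l=e^{\theta_l}$, and the first $k$ arrivals are approved.
- *$D$-doubling noise* has a symmetric log-concave density, and its tail function $\Psi(x)=-\ln\Pr[|Z|>x]$ satisfies $\Psi(2x)\le D\,\Psi(x)$ for all $x\ge0$. Gaussian, logistic and Laplace noise are $D$-doubling for some $D$, as is every density proportional to $e^{-|x|^p}$ with $p\ge1$. Indeed, in each case $\Psi(2x)/\Psi(x)$ is continuous and has finite limits at $0$ and $\infty$.

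If $f$ is log-concave, $i<j$, and $x_i>x_j$, then
$$f(x_i-\theta_i)\,f(x_j-\theta_j)\ \ge\ f(x_i-\theta_j)\,f(x_j-\theta_i),\tag{1}$$
because the arguments on the right have the same sum and are further apart. Integrating (1) shows that random utility models with log-concave noise, including all those above, are monotone.

## 3 When Counting Is Enough

Consider four alternatives, a small $\epsilon>0$, and the monotone model
$$\mu(\{1,2\})=\mu(\{1,3\})=\mu(\{2,3\})=(1-\epsilon)/3,\qquad \mu(\{1,4\})=\epsilon.$$
A rule that knows $\mu$ can wait for the rare alternative to appear and select its companion. This takes $O(1/\epsilon)$ votes. Approval voting must detect a gap of $\epsilon$ between approval probabilities, which takes order $1/\epsilon^2$ votes. The trouble is that $\{1,3\}$ and $\{1,4\}$ count equally for alternative 1 against alternative 2, although the first is worthless and the second is conclusive.

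To quantify this, suppose that $\mu$ has full support, and let
$$\ell_e(S)=\ln\frac{\mu(S)}{\mu(S_e)},\qquad \lambda_e=\ln\frac{a_e}{b_e}.$$
For a vote that approves $i$ but not $j$, the quantity $\ell_e(S)$ is the evidence it carries that $i$ is better. The quantity $\lambda_e$ is the evidence that remains when the rest of the vote is ignored. For $K\ge1$, we call $\mu$ *$K$-balanced* if it is monotone, has full support, and satisfies
$$\mathbb E\left[\exp\left(\frac{\ell_e(S)}{K\min(\lambda_e,1)}\right)\ \Big|\ s_e(S)=1\right]\le e^{\max(\lambda_e,1)}\tag{2}$$
for every pair $e$ with $\lambda_e>0$. In particular, (2) holds if $\ell_e\le K\lambda_e$. For example, the Mallows model with the Kendall tau distance has $\mu(S)\propto\prod_{l\in S}\varphi^l$, and is 1-balanced.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $K$-balanced noise model, every goal, and every $\delta\in(0,1/3]$,*
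$$N^{\mathrm{APP}}(\delta)\le CK^2\ln(2K)\cdot N^*(\delta).$$

A direct union bound over the critical pairs can lose a factor of $\log m$, even for $k=1$. We avoid this loss by using a union bound that depends on the votes. For a group $I$ of votes, let $\ell_e(I)$ and $s_e(I)$ denote sums over the group. For a group of $n$ votes and $\beta\in(0,1]$, let
$$\Phi_\beta(n)=\mathbb E\Big[\min\Big(1,\sum_{e\text{ critical}}\exp(-\beta\,\ell_e(I))\Big)\Big].$$
The first lemma shows that if any rule succeeds, then $\Phi_1$ is small. It uses a change of measure along transpositions, an idea familiar from lower bounds for best-arm identification (e.g., [15]).

**Lemma 1.** *If $\mu$ has full support, then $\Phi_1(n)\le2\,\mathrm{err}^*(n)$.*

*Proof.* Take a neutral optimal rule, and let $E$ be the event that it returns the answer of the identity ranking. The variable $\exp(-\ell_e(I))$ is the likelihood ratio between the ranking with $e$ exchanged and the identity. Hence $\mathbb E[\mathbb I_E\exp(-\ell_e(I))]$ is the probability of $E$ under the exchanged ranking. By neutrality, this equals the probability, under the identity, that the rule returns the answer with $e$ exchanged.

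For critical pairs $e$, these answers are wrong. They are also distinct, since each misplaces exactly the two members of $e$. Therefore $\mathbb E[\mathbb I_E\sum_e\exp(-\ell_e(I))]\le\mathrm{err}^*(n)$. The complement of $E$ contributes at most another $\mathrm{err}^*(n)$ to $\Phi_1(n)$. ∎

The second lemma says that the count dominates a fixed fraction of the evidence.

**Lemma 2.** *If $\mu$ is $K$-balanced and $0<\beta\le1/(48K^2)$, then $\mathbb E\exp(\beta\ell_e(S)-\lambda_es_e(S)/2)\le1$ for every pair $e$.*

*Proof.* We drop the subscript $e$. If $\lambda=0$, monotonicity gives $\ell\equiv0$, so assume $\lambda>0$. Let $\mathbb E_+$ denote expectation given $s=1$. Under it, $\ell\ge0$ and $\mathbb E_+e^{\lambda-\ell}=1$. Pairing each $S$ with $S_e$, we see that the expectation in the lemma equals
$$1-a-b+\sqrt{ab}\cdot F,\qquad\text{where } F=\mathbb E_+\big[e^{\beta\ell}+e^{\lambda-\ell}e^{-\beta\ell}\big].$$
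Since $a+b=2\sqrt{ab}\cosh(\lambda/2)$, we must show that $F\le2\cosh(\lambda/2)$.

If $\lambda\ge1$, then (2) and Jensen's inequality give $\mathbb E_+e^{\beta\ell}\le e^{\beta K\lambda}\le e^{\lambda/5}$. Hence $F\le e^{\lambda/5}+1\le2\cosh(\lambda/2)$. The last inequality holds at $\lambda=1$, and from there on its right side grows faster.

If $\lambda<1$, let $Y=\ell/(K\lambda)$, so that $\mathbb E_+e^Y\le e$ and $\beta\ell\le Y/2$. Then
$$F-2=\mathbb E_+\big[(e^{\beta\ell}-1)(1-e^{\lambda-(1+\beta)\ell})\big]\le\mathbb E_+\big[\beta\ell e^{\beta\ell}\cdot2\ell\big]\le2\beta K^2\lambda^2\,\mathbb E_+\big[Y^2e^{Y/2}\big].$$
Using $Y^2\le16e^{-2}e^{Y/2}$, we get $F\le2+12\beta K^2\lambda^2\le2+\lambda^2/4\le2\cosh(\lambda/2)$. ∎

*Proof of Theorem 1.* Let $\kappa=\lceil48K^2\rceil$ and $\beta=1/\kappa$. We first show that
$$\mathrm{err}^{\mathrm{APP}}(n')\le4\kappa\cdot\mathrm{err}^*(n)\qquad\text{whenever } n'\ge2\kappa n.\tag{3}$$
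Split the $n'$ votes into groups $I_1,I_2$, each of size at least $\kappa n$. For $g\in\{1,2\}$, let
$$x_e^g=-\beta\,\ell_e(I_g),\qquad y_e^g=\beta\,\ell_e(I_g)-\lambda_es_e(I_g)/2.$$
If approval voting fails, then $s_e(I_1)+s_e(I_2)\le0$ for some critical $e$. This implies
$$(x_e^1+y_e^2)+(x_e^2+y_e^1)\ge0,$$
so one of the two brackets is nonnegative. Within each bracket, the two terms are independent.

By Lemma 2, $\mathbb E\exp(y_e^2)\le1$. Condition on $I_1$, and apply Markov's inequality and a union bound. The probability that $x_e^1+y_e^2\ge0$ for some critical $e$ is at most $\min(1,\sum_e\exp(x_e^1))$. The other bracket is symmetric, so
$$\mathrm{err}^{\mathrm{APP}}(n')\le\Phi_\beta(|I_1|)+\Phi_\beta(|I_2|).$$

Next, $\Phi_\beta$ is nonincreasing. This follows from Jensen's inequality, because $\min(1,\cdot)$ is concave and nondecreasing, and a new vote satisfies $\mathbb E\exp(-\beta\ell_e)\le(\mathbb E\exp(-\ell_e))^\beta=1$. Moreover, if a group $I$ of $\kappa n$ votes is divided into groups $J_1,\dots,J_\kappa$ of size $n$, then
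$$\exp(-\beta\,\ell_e(I))=\prod_{h=1}^\kappa\exp(-\ell_e(J_h))^{1/\kappa}\le\sum_{h=1}^\kappa\exp(-\ell_e(J_h)).$$
As $\min(1,\cdot)$ is subadditive, $\Phi_\beta(\kappa n)\le\kappa\,\Phi_1(n)$. Lemma 1 now gives (3).

Finally, let $N=N^*(\delta)$. Run the neutral optimal rule on $r\ge2$ disjoint groups of $N$ votes, and return the most frequent answer. By the Chernoff bound,
$$\mathrm{err}^*(rN)\le(4\delta(1-\delta))^{r/2}\le4\delta\,(8/9)^{r/2-1}.$$
This is at most $\delta/(4\kappa)$ for some $r=O(\ln 2K)$. By (3), $N^{\mathrm{APP}}(\delta)\le2\kappa rN$. ∎

## 4 Random Utility Models

In a random utility model, the rest of a vote reveals something about how high the bar for approval was, and this changes the evidence that the vote carries. With $m$, $k$ and the utilities unrestricted, the bar may lie arbitrarily far in the tails of the noise. Our main result shows that the votes are nevertheless balanced.

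**Theorem 2.** *For all $m$, all $k\in[m-1]$, and all utilities:*

1. *The Plackett–Luce model is $7$-balanced.*
2. *Every random utility model with $D$-doubling noise is $78D^2$-balanced.*

*Consequently, for every goal and every $\delta\in(0,1/3]$,*
$$N^*(\delta)\le N^{\mathrm{APP}}(\delta)\le C'\cdot N^*(\delta),$$
*where $C'$ is an absolute constant in the first case, and depends only on $D$ in the second.*

These models are monotone and have full support, so by Theorem 1 we only need to verify (2). Fix $e=(i,j)$, drop the subscript from $a,b,s,\ell,\lambda$, and let $\Delta=\theta_i-\theta_j$. We may assume $\Delta>0$, since otherwise $\lambda=0$.

*Proof of part 1.* We show that $\ell(S)\le7\lambda$ for every $S$ with $i\in S$ and $j\notin S$. Let $g(u,v)$ be the probability of the vote $S$ when the rates of $i$ and $j$ are changed to $u$ and $v$. Then $e^{\ell(S)}=g(w_i,w_j)/g(w_j,w_i)$. Let $U$ be the total rate outside $S\cup\{j\}$. Conditioning on the time of the first arrival outside $S$ gives
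$$g(u,v)=(U+v)\int_0^\infty e^{-(U+v)t}(1-e^{-ut})\prod_{l\in S\setminus\{i\}}(1-e^{-w_lt})\,dt.\tag{4}$$

*Step 1: $\lambda\ge\Delta$.* The product in (4) is $\Pr[\tau\le t]$, where $\tau$ is the last arrival time in $S\setminus\{i\}$ (and $\tau=0$ if $k=1$). With $\rho=U+u+v$, integrating over $t\ge\tau$ gives
$$\frac{g(u,v)}u=\mathbb E\left[e^{-\rho\tau}\left(\frac{e^{u\tau}-1}u+\frac1\rho\right)\right].$$
For fixed $\rho$, the right side is nondecreasing in $u$. Hence $\ell(S)\ge\ln(w_i/w_j)=\Delta$. This holds for every $S$ with $s(S)=1$, so $\lambda\ge\Delta$.

*Step 2: lowering the rate of $i$.* Since $(1-e^{-ut})/u$ decreases in $u$, (4) gives $g(w_i,w_j)\le e^\Delta g(w_j,w_j)$.

Now consider the $m-1$ alternatives other than $j$, with rates $w'_i=w_j$ and $w'_l=w_l$ for $l\ne i$. Let $p_T(t)$ be the probability that exactly the set $T$ of them has arrived by time $t$, and let $P(t)=\sum_{|T|\ge k}p_T(t)$. Write $\widehat h(v)=\int_0^\infty e^{-vt}h(t)\,dt$. By (4), $g(w_j,v)=(U+v)\,\widehat{p_S}(v)$. Therefore
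$$e^{\ell(S)}\le e^\Delta\cdot\widehat{p_S}(w_j)/\widehat{p_S}(w_i).\tag{5}$$

*Step 3: comparing $p_S$ with $P$.* We claim that
$$(\ln P)'(t)\ge3\,(\ln p_S)'(3t)\qquad\text{for all }t>0.\tag{6}$$
For every $T$,
$$(\ln p_T)'(t)=\sum_{l\in T}\frac{w'_l}{e^{w'_lt}-1}-\sum_{l\notin T}w'_l=\sum_{l\in T}\frac{w'_l}{1-e^{-w'_lt}}-\sum_lw'_l.\tag{7}$$
Let $S^\circ$ consist of $k$ alternatives with the largest rates $w'_l$, and let $U^\circ$ be the total rate of the others. The function $w/(1-e^{-wt})$ increases in $w$, so the last expression in (7) gives $(\ln p_S)'\le(\ln p_{S^\circ})'$.

On the other hand, $(\ln P)'(t)$ is the expectation of the middle expression in (7), where $T$ is the set that has arrived by time $t$, conditioned on $|T|\ge k$. The function $w/(e^{wt}-1)$ is positive and decreases in $w$, so its sum over $T$ is at least its sum over $S^\circ$. Also, $\Pr[l\notin T\mid|T|\ge k]\le e^{-w'_lt}$, because the absence of $l$ only makes $|T|\ge k$ less likely. Thus
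$$(\ln P)'(t)\ge\sum_{l\in S^\circ}w'_l\left(\frac1{e^{w'_lt}-1}-e^{-w'_lt}\right)-U^\circ.$$
For $x>0$, the inequality $1+e^x+e^{2x}\ge3e^x$ gives
$$\frac1{e^x-1}-e^{-x}=\frac1{e^x(e^x-1)}\ge\frac3{e^{3x}-1}.$$
Since also $-U^\circ\ge-3U^\circ$, we get $(\ln P)'(t)\ge3(\ln p_{S^\circ})'(3t)$, which proves (6).

By (6), for each $v>0$ the ratio of $e^{-vt}P(t)$ to $e^{-3vt}p_S(3t)$ is nondecreasing in $t$. When both are normalized to be densities, the first therefore has at least the mean of the second. The two means are $-(\ln\widehat P)'(v)$ and $-\frac13(\ln\widehat{p_S})'(v)$. Integrating over $v\in[w_j,w_i]$ yields
$$\widehat{p_S}(w_j)/\widehat{p_S}(w_i)\le\big(\widehat P(w_j)/\widehat P(w_i)\big)^3.\tag{8}$$

*Step 4: returning to $\lambda$.* The quantity $v\widehat P(v)$ is the probability that an alternative of rate $v$ is not approved when it competes with the rates $w'$. Hence $w_i\widehat P(w_i)$ is the probability under $\mu$ that $i$ is not approved. Similarly, $w_j\widehat P(w_j)$ is at most the probability under $\mu$ that $j$ is not approved, because restoring the rate of $i$ can only hurt $j$. If $c_0$ is the probability that neither is approved, then
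$$\frac{\widehat P(w_j)}{\widehat P(w_i)}\le e^\Delta\cdot\frac{a+c_0}{b+c_0}\le e^{\Delta+\lambda}.$$
Together with (5), (8) and Step 1, this gives $\ell(S)\le4\Delta+3\lambda\le7\lambda$. ∎

For part 2 we bound $\lambda$ from below by isoperimetry. The reason this works is that moving $X_i$ up and $X_j$ down can make up for a small perturbation of *all* the values at once. We need the following dimension-free inequality. It is of the kind studied by Bobkov [4] and by Barthe and Huou [3], and we prove this form in Appendix A.

**Lemma 3.** *Let $Z=(Z_1,\dots,Z_m)$ have i.i.d. coordinates with an everywhere positive, symmetric, log-concave density. Let $u\ge1$, $z=\Psi^{-1}(u)$, and $J(q)=q-q^{1+1/u}$. Then every Lipschitz function $g:\mathbb R^m\to[0,1]$ satisfies*
$$J(\mathbb Eg(Z))\le\mathbb EJ(g(Z))+\frac{2z}u\,\mathbb E\|\nabla g(Z)\|_1.$$

*Proof of part 2.* Doubling makes $\Psi$ finite, so $f=e^{-\psi}$ for a finite, even, convex function $\psi$. Tails of log-concave densities are log-concave, so $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi'(x)=f(x)/\Pr[Z_1>x]$. For almost every $x>0$ we have $f(x)=\int_x^\infty\psi'f\ge\psi'(x)\Pr[Z_1>x]$. Hence $|\psi'(x)|\le\Psi'(|x|)$ almost everywhere.

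Set
$$u=\ln(2/b),\qquad z=\Psi^{-1}(u),\qquad\epsilon=\Delta/z.$$
Since $b\le1/2$, we have $u\ge\ln4>1$. Also $b\le\Pr[Z_j-Z_i>\Delta]\le e^{-\Psi(\Delta/2)}$, so $\Delta\le2z$, that is, $\epsilon\le2$.

*Step 1: $\lambda\ge\epsilon u/13$.* Let $\tau_+$ and $\tau_-$ be the $(k-1)$th and $k$th largest of the values $X_l$ with $l\ne i,j$. We take $\tau_+=\infty$ if $k=1$, and $\tau_-=-\infty$ if $k=m-1$. Define
$$M=\min\big(X_i-\tau_-,\ \tau_+-X_j,\ (X_i-X_j)/2\big),\qquad Q(t)=\Pr[M>\Delta-t].$$
Almost surely, $s=1$ if and only if $M>0$, so $Q(\Delta)=a$. Exchanging $\theta_i$ and $\theta_j$ lowers $M$ by exactly $\Delta$, so $Q(0)=b$.

As a function of $Z$, $M$ is piecewise linear with $\|\nabla M\|_1\le2$. Apply Lemma 3 to $g=\min(1,(M-\Delta+t)_+/\eta)$, and let $\eta\to0$. Wherever $Q$ is differentiable, we obtain
$$J(Q(t))\le\frac{4z}u\,Q'(t).$$
In terms of $y=Q^{1/u}$, this reads $y'\ge y(1-y)/(4z)$. So the nondecreasing function $\ln(y/(1-y))$ grows by at least $\epsilon/4$ over $[0,\Delta]$. Rearranging,
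$$y(0)/y(\Delta)\le1-(1-y(0))(1-e^{-\epsilon/4}).$$
Now $y(0)=2^{1/u}/e\le e^{-1/2}$. Since $\epsilon\le2$, concavity gives $1-e^{-\epsilon/4}\ge(1-e^{-1/2})\epsilon/2$. Therefore
$$\lambda=u\ln\frac{y(\Delta)}{y(0)}\ge\frac{(1-e^{-1/2})^2}2\,\epsilon u\ge\frac{\epsilon u}{13}.$$
Using $u\ge1$ and $\epsilon\le2$, we also get $\epsilon\le13\min(\lambda,1)$.

*Step 2: bounding $\ell$.* Let $R$ be the ratio of the left side of (1) to its right side, evaluated at $(X_i,X_j)$. A change of variables gives $e^{-\ell(S)}=\mathbb E[1/R\mid S]$. By Jensen's inequality, $e^{\gamma\ell(S)}\le\mathbb E[R^\gamma\mid S]$ for all $\gamma>0$. It therefore suffices to prove (2) with $\ln R$ in place of $\ell$.

Let $Y=\max(|Z_i|,|Z_j|,z)$, so that $Y+\Delta\le3Y$. By convexity and doubling,
$$\ln R=\psi(Z_i+\Delta)-\psi(Z_i)+\psi(Z_j-\Delta)-\psi(Z_j)\le2\Delta\Psi'(3Y)\le2\Delta\frac{\Psi(4Y)}Y\le2D^2\epsilon\,\Psi(Y).$$
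Write $\Psi(Y)=u+\xi$, where $\xi\ge0$. Step 1 gives $\ln R\le26D^2(\lambda+\xi\min(\lambda,1))$. For $t\ge0$,
$$\Pr[\xi>t\mid s=1]\le2e^{-u-t}/a=(b/a)e^{-t}\le e^{-t}.$$
With $K=78D^2$, the left side of (2) is thus at most
$$e^{\max(\lambda,1)/3}\cdot\mathbb E[e^{\xi/3}\mid s=1]\le\tfrac32\,e^{\max(\lambda,1)/3}\le e^{\max(\lambda,1)}.\qquad∎$$

## 5 Arbitrary Monotone Noise

The example in Section 3 shows that without balance, approval voting may need the square of the optimal number of votes. Can it be worse? And could a more sophisticated rule, perhaps one trained on past elections, always close the gap? Up to a factor of $O(\log 2k)$, the answer to both questions is no.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties. In parts 2 and 3, the goal is to find the best alternative.*

1. *For every monotone noise model and every goal, if $N^*(1/3)\le N$, then $N^{\mathrm{APP}}(\delta)\le\lceil144N^2\ln(1+2k/\delta)\rceil$ for all $\delta\in(0,1)$.*
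2. *For every large $N$, there is a random utility model with uniform noise and $k=2$ such that $N^*(1/3)\le N$ and $N^{\mathrm{APP}}(1/3)\ge cN^2$.*
3. *For every large $N$, there is a family of monotone noise models with common parameters $m\le N$ and $k=O(\log^2N)$, each with $N^*(1/3)\le N$, such that every rule on at most $cN^2$ votes errs with probability greater than $1/3$ under some member $\mu$ of the family. This remains true if the rule also receives $N^{100}$ training votes drawn from $\mu$ with a known true ranking.*

*Proof.* For part 1, let $p_l$ be the probability that $l$ is approved, and let $(i,j)$ be critical. Given $N$ votes, the neutral optimal rule returns the answer of the identity with probability at least $2/3$ under the identity, and at most $1/3$ when $i$ and $j$ are exchanged. So the two distributions of a single vote are at total variation distance at least $\gamma=1/(3N)$. By monotonicity, this distance equals $a_{(i,j)}-b_{(i,j)}=p_i-p_j$. Hence approval voting succeeds on $n$ votes if every score differs from its mean by less than $n\gamma/2$.

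Let $W_l$ be the score of $l$ minus $np_l$. Let $h=\gamma/4$ and $y=nh^2=n/(144N^2)$. Since $e^{\pm h}-1\mp h\le h^2$, we have
$$\mathbb Ee^{\pm hW_l}\le e^{p_ly}\le1+p_l(e^y-1).$$
Markov's inequality for $\cosh(hW_l)-1$ gives
$$\Pr[|W_l|\ge n\gamma/2]\le\frac{p_l(e^y-1)}{\cosh(2y)-1}\le\frac{2p_l}{e^y-1}.$$
As $\sum_lp_l=k$, the error is at most $2k/(e^y-1)$, and part 1 follows.

For part 2, let the noise be uniform on $[0,1]$ and let $\epsilon$ be small. Take $\theta_1=0$, $\theta_2=-\epsilon$, $\theta_3=-1/2$, and $\lceil2/\epsilon\rceil$ *fillers* with utility $-1$. The vote is $\{2,3\}$ whenever $X_1<1/4<\min(X_2,X_3)$, which has probability at least $1/32$. Hence $p_1\ge p_2\ge p_3\ge1/32$.

Alternative 1 beats every filler, so a vote that contains a filler also contains 1. Such a vote requires $X_2<0$. It occurs whenever $X_2$ and $X_3$ are below $-\epsilon/2$ and some filler is above $-\epsilon/2$. Its probability therefore lies in $[\epsilon/16,\epsilon]$. With $O(1/\epsilon)$ votes, with probability at least $2/3$, the three highest scores belong to $1,2,3$ and some vote contains a filler. The other member of that vote is the best alternative. Thus $N^*(1/3)=O(1/\epsilon)$.

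For the pair $(1,2)$ we have $b\ge1/32$. We also have $a-b\le2\epsilon$, since shifting a uniform variable by $\epsilon$ changes its distribution by $\epsilon$ in total variation. The KL divergence between the distributions of $s$ and $-s$ is $(a-b)\ln(a/b)\le128\epsilon^2$. By Pinsker's inequality, alternative 1 outscores alternative 2 with probability at most $1/2+O(\epsilon\sqrt n)$. Hence $N^{\mathrm{APP}}(1/3)=\Omega(1/\epsilon^2)$, and we take $\epsilon$ to be a suitable constant times $1/N$.

Part 3 is proved in Appendix B. ∎

## 6 Discussion

Under the standard random utility models, complete knowledge of the noise model and unlimited computation are together worth no more than a constant factor in the number of workers. Under general monotone noise they can be worth much more, but no rule that must learn the model can be sure of collecting the gain.

Our constants are large: for the Plackett–Luce model, the proof as written gives a factor close to $10^6$. We have not optimized them, and determining the true factor is a natural next step. We also leave open whether a constant factor holds for asymmetric noise other than Gumbel, and for the Mallows models with the footrule and maximum displacement distances. Finally, a factor of $\log 2k$ separates parts 1 and 3 of Theorem 3. Is there a single rule that needs only $O(N^2)$ votes under every monotone noise model?

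## A Proof of Lemma 3

We use the following result of Latała and Oleszkiewicz [11]: for $r\in[1,2]$, the functional $W\mapsto\mathbb EW^r-(\mathbb EW)^r$ is convex on bounded nonnegative random variables.

First let $m=1$, and write $q_t=\Pr[g(Z)>t]$. Take $r=1+1/u$. Since $g=\int_0^1\mathbb I[g>t]\,dt$, convexity gives
$$J(\mathbb Eg)-\mathbb EJ(g)=\mathbb Eg^r-(\mathbb Eg)^r\le\int_0^1J(q_t)\,dt.$$
By the coarea formula, $\mathbb E|g'(Z)|=\int_0^1\sum_{x:g(x)=t}f(x)\,dt$. It therefore suffices to find, for each $t$ with $q=q_t\in(0,1)$, a point $x$ such that $g(x)=t$ and $f(x)\ge uJ(q)/(2z)$.

Let $\bar q=\min(q,1-q)$, $v=\ln(1/\bar q)$, and $y=\Psi^{-1}(v)$. The interval $[-y,y]$ has probability $\max(q,1-q)$. It contains a point $x$ with $g(x)=t$. Otherwise $g-t$ would have constant sign on a slightly larger interval, contradicting the definition of $q$. For this point,
$$f(x)\ge f(y)=\frac{\bar q\,\Psi'(y)}2\ge\frac{\bar q\,v}{2y}\ge\frac{\bar q\min(u,v)}{2z}.$$
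The second inequality uses the convexity of $\Psi$. For the last one, if $v\le u$ then $y\le z$, and if $v\ge u$ then $v/y\ge u/z$, again by convexity.

It remains to check that $uJ(q)\le\bar q\min(u,v)$. We have $uJ(q)\le q\min(u,\ln(1/q))$, which settles the case $q\le1/2$. If $q>1/2$, then $q\ln(1/q)\le1-q\le\bar qu$. Also $q\ln(1/q)\le\bar q\ln(1/\bar q)=\bar qv$, because $\ln(1/p)/(1-p)$ decreases in $p$. This completes the case $m=1$.

For general $m$, use induction. Let $h(x)=\mathbb Eg(x,Z_2,\dots,Z_m)$. The case $m=1$ gives
$$J(\mathbb Eg)\le\mathbb EJ(h(Z_1))+\frac{2z}u\,\mathbb E|\partial_1g|.$$
Now bound $J(h(x))$ by applying the induction hypothesis to $g(x,\cdot)$. ∎

## B Proof of Part 3 of Theorem 3

We hide the evidence in a random sparse set of vote types. Hiding the informative coordinates at random is also the idea behind the lower bound of Chen et al. [8] for pairwise comparisons. Here we must also keep the model monotone, and make the types recognizable without knowing the true ranking. All asymptotics are as $N\to\infty$.

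**The family.** Let $L=\lfloor(\log_2N)/10\rfloor$, $r=L^2$, and $k=r+1$. Positions 1 and 2 are followed by consecutive blocks $B_1,\dots,B_L$ with $|B_h|=r^22^h$. Thus $m=N^{1/10+o(1)}$.

Let $q$ be the distribution with $q(l)=1/(L|B_h|)$ for $l\in B_h$. Its largest value is $q_{\max}=1/(2Lr^2)$. For $t\in\{r-1,r\}$, let $\nu_t$ be the distribution of the set of $t$ independent draws from $q$, conditioned on the draws being distinct. This event has probability at least $1/2$, and $\nu_t(T)\propto\prod_{l\in T}q(l)$. The *type* of an $r$-set $T$ is $(|T\cap B_h|)_{h\in[L]}$.

Given a set $H$ of types, define $\mu_H$ as follows.

- With probability $1/2$, the vote is $\{1,2\}\cup T$, where $T\sim\nu_{r-1}$.
- Otherwise the vote is *split*. It is $\{1\}\cup T$ or $\{2\}\cup T$, where $T\sim\nu_r$. The first option has probability $2/3$ if the type of $T$ is in $H$, and $1/2$ if it is not.

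Let $\epsilon=C_0/N$ for a large constant $C_0$. The family consists of all $\mu_H$ with $\nu_r(H)\ge\epsilon/2$, where $\nu_r(H)$ is the probability that the type lies in $H$.

**Monotonicity.** Consider a vote of positive probability. Replacing 2 by 1 does not lower its probability, and an exchange within a block preserves it. Replacing a member of $T$ by a position in an earlier block at least doubles the probability of $T$, and changes the probability of the chosen option by a factor of at most 2. Finally, replacing $l\in T$ in a split vote by the missing member of $\{1,2\}$ does not lower the probability, because
$$\nu_r(T)\le2\,r!\prod_{l'\in T}q(l')\le2r\,q_{\max}\,\nu_{r-1}(T\setminus\{l\})\le\nu_{r-1}(T\setminus\{l\}).$$

**A rule that knows $H$.** Positions 1 and 2 are approved with probability at least $1/2$, and all others with probability at most $2rq_{\max}\le1/4$. Let $l\in B_h$ and $l'\in B_{h+1}$. Under both $\nu_{r-1}$ and $\nu_r$,
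$$\Pr[l\in T,\,l'\notin T]=2\Pr[l'\in T,\,l\notin T],\qquad\Pr[l'\in T,\,l\notin T]\ge q(l')(1-r^2q_{\max})\ge\frac1{2m^2}.$$
The lower bound comes from the event that the first draw is $l'$, and all draws are distinct and avoid $l$. So the approval probabilities in consecutive blocks differ by at least $1/(2m^2)$.

By Hoeffding's inequality, the scores from half of the $N$ votes identify the top pair and every block, except with probability $2m\exp(-\Omega(N/m^4))=o(1)$. The rule can then read the types of the remaining votes. In expectation, at least $C_0/8$ of these are split votes with a type in $H$. Each of them independently approves the best alternative with probability $2/3$. For large $C_0$, their majority is correct with probability at least $0.9$. Hence $N^*(1/3)\le N$.

**A rule that does not know $H$.** The block counts of $r=L^2$ independent draws are distributed as $L$ independent Poisson variables with mean $L$, conditioned on summing to $r$. By Stirling's formula, each such variable takes any given value with probability at most $L^{-1/2}$, and the sum equals $r$ with probability at least $1/(eL)$. So under $\nu_r$, every type has probability at most
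$$\omega=2eL\cdot L^{-L/2},$$
which tends to zero faster than every inverse power of $N$.

Choose $H$ at random, including each type independently with probability $\epsilon$. Then $\nu_r(H)$ has mean $\epsilon$ and variance at most $\epsilon\omega$. By Chebyshev's inequality, $\mu_H$ belongs to the family with probability $1-o(1)$.

Give the rule $n\le cN^2$ votes and $N^{100}$ training votes, and reveal the true ranking except for the order of its top two alternatives. Condition on the sets $T$ in all the votes; these are independent of $H$ and of the hidden order. With probability at least $1-(n+N^{100})^2\omega=1-o(1)$, no two split votes have the same type.

In that case, after averaging over $H$, the choices made in the split votes are independent, and each favors the best alternative with probability $1/2+\epsilon/6$. The training votes are then independent of both the hidden order and the other votes. By Pinsker's inequality, the other votes determine the order with probability at most $1/2+O(\epsilon\sqrt n)$. This is at most $0.55$ if $c$ is small enough.

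The error of the rule, averaged over $H$, is therefore at least $0.45-o(1)$. It follows that the error exceeds $1/3$ under some member of the family. ∎
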